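# Dimension-Free Regret for Multi-Play Semi-Bandits with Convex Losses on Every Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-play combinatorial semi-bandit (MP-CSB) problem, a player repeatedly places up to $M$ units on $d$ arms, subject to constraints such as those of optimal transport. We study the adversarial problem in which each arm's loss is a convex function of its load, as it is under congestion. We give a polynomial-time algorithm that observes only the total loss of each arm and, for divisible units, has regret $\tilde O(M\sqrt T)$ over $T$ rounds on **every polytope**. The numbers of arms and constraints enter only through logarithms, so the rate matches that of linear losses with full information.

For integer actions on box-integer polytopes, which include transport plans and network flows, the regret is $\tilde O((M+d^{3/2})\sqrt T)$. If the losses of individual units are observed, it improves to $\tilde O(\sqrt{M(M+d)T})$, which is minimax optimal up to logarithms. The running time is polynomial in $\log M$. Convexity cannot be dropped: without it, the regret can be $\Omega(M\sqrt{dT})$, and efficient learning on transport polytopes would imply NP = RP.

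## 1 Introduction

In the combinatorial semi-bandit problem, a player chooses a feasible subset of $d$ arms in each round and sees the loss of every chosen arm (Audibert et al., 2014). Nakamura, Kuroki and Chen (2025) extended this model to integer actions, in which an arm may carry many units. Their main example is optimal transport (OT) with a very large number of trucks. Their aim was to avoid the statistical and computational cost of treating every unit as a separate arm.

Against an adversary, that aim raises two questions. Can a player with many units do better than the semi-bandit rate, which is as large as $M\sqrt{dT}$? Can this be done in time polynomial in $\log M$? For arbitrary unit losses the answer is no (Section 2.5). We show that both answers become yes once the expected marginal losses are nondecreasing. No other structure of the losses is needed, and for divisible units no structure of the polytope is needed.

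Our main result uses less feedback than MP-CSB provides. The player sees one number per arm, namely its total loss at the chosen load. This is a bandit convex optimization problem with a separable loss and no gradient information. General algorithms for bandit convex optimization have regret polynomial in the dimension. We remove that dependence (Theorem 3.1). With the original feedback of MP-CSB, we obtain the minimax rate for integer actions, up to logarithms, for all $M$ and $d$ (Theorem 4.1).

The algorithm, SpreadFTRL, rests on three ideas.

1. **Exploration is a decision variable.** Follow-the-regularized-leader (FTRL) selects a point $x$ and a matrix $V$ in one convex program. The player perturbs $x$ by a multiple of $V\xi$, where $\xi$ is Gaussian.
2. **Each arm has its own instrument.** The constraints may force the perturbations of different arms to be strongly correlated. We therefore correlate the loss of arm $i$ with the independent variable $\xi_i$, rather than with the perturbation of that arm. The optimality condition for $V$ expresses the estimation noise as a sum of terms whose weights total $O(M)$, whatever the dimension.
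3. **Observed curvature becomes regularization.** Where an arm is found to be curved, a local penalty reduces exploration. Convexity pays for this penalty at distant comparators, so no restarts are needed.

**Table 1.** Adversarial regret for convex losses, omitting logarithms. Here $n_i\le M$ is the largest load of arm $i$. The last three rows run in polynomial time.

| Reference | Actions | Feedback | Regret |
|---|---|---|---|
| Audibert et al. (2014), one arm per unit | any integer set | individual | $\sqrt{M\sum_i n_i\,T}$ |
| Agarwal et al. (2010), dark pool losses | integer simplex | individual | $(MdT)^{2/3}$ |
| Fokkema et al. (2024) | convex body | sum over arms | $Md^{7/2}\sqrt T$ |
| Bakhtiari et al. (2026) | convex body | sum over arms | $Md^{3/2}\sqrt T$ |
| **Theorem 3.1(a)** | any polytope | total per arm | $M\sqrt T$ |
| **Theorem 3.1(b)** | box-integer | total per arm | $(M+d^{3/2})\sqrt T$ |
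| **Theorem 4.1** | box-integer | individual | $\sqrt{M(M+d)T}$ |

## 2 Preliminaries

This section defines the problem and the assumptions on the losses. It then describes applications, earlier work and lower bounds.

### 2.1 The Problem

Let $\mathcal X\subset\mathbb R^D$ be a polytope, with $D\ge d$. The first $d$ coordinates are the *loads* of the arms. On $\mathcal X$ they satisfy $x_i\ge0$ and $\sum_{i\le d}x_i\le M$, where $M\ge1$. The other coordinates carry no loss, so extended formulations are allowed. Sums over $i$ always range over $[d]$, and $\|\cdot\|$ is the Euclidean norm.

In round $t$, the environment draws 1-Lipschitz functions $F_{t,i}:\mathbb R\to\mathbb R$ with $F_{t,i}(0)=0$. Their joint distribution may depend on the past. The player simultaneously chooses $a(t)\in\mathcal A$ and loses $F_t(a(t))=\sum_iF_{t,i}(a_i(t))$. The regret is
$$R_T=\max_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\big(F_t(a(t))-F_t(a)\big).$$
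It is always at most $2MT$. We consider two kinds of units.

- **Divisible units.** Here $\mathcal A=\mathcal X$.
- **Integer units (MP-CSB).** Here $D=d$, $\mathcal A\subset\mathbb Z_{\ge0}^d$ and $\mathcal X=\operatorname{conv}\mathcal A$. Unit $j\le n_i$ of arm $i$ has loss $L_{i,j}(t)\in[-1,1]$. We set $F_{t,i}(k)=\sum_{j\le k}L_{i,j}(t)$, and interpolate and extrapolate linearly.

An integer instance is *box-integer* if $\mathcal A=\mathcal X\cap\mathbb Z^d$ and the intersection of $\mathcal X$ with every integer box has integer vertices. Every $x\in\mathcal X$ then has a *rounding*: a random $a\in\mathcal A$ with $a_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ and $\mathbb Ea=x$. Given $F_t$, a rounding satisfies $\mathbb EF_{t,i}(a_i)=F_{t,i}(x_i)$. For divisible units, the rounding of $x$ means $x$ itself.

### 2.2 Considered Regime and Feedback

Write $\mathbb E_t$ for expectation given everything before round $t$. In the *convex regime*, every $f_{t,i}=\mathbb E_tF_{t,i}$ is convex. We put $f_t(x)=\sum_if_{t,i}(x_i)$.

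For integer units, convexity says that $\mathbb E_tL_{i,j}(t)$ is nondecreasing in $j$. This includes the stochastic regime of Nakamura et al. (2025), adversarial losses that are equal across the units of an arm, and adversarial congestion.

Under *total feedback*, the player sees $Y_i=F_{t,i}(a_i(t))$ for each $i$. Under *individual feedback*, the player may read any $L_{i,j}(t)$ with $j\le a_i(t)$.

### 2.3 Typical Applications

**Transport and flows.** Totally unimodular systems with integer data are box-integer, as are intersections of two integer polymatroids (Schrijver, 2003). This covers OT and minimum-cost flow when additional trucks make a road more costly.

**System-optimal routing.** Suppose that several divisible commodities share a network. The arms are the edges, and the flows of the separate commodities are coordinates without loss. Edge $i$ has an unknown, changing latency $c_{t,i}$ and costs $F_{t,i}(x_i)=x_ic_{t,i}(x_i)$. Total feedback requires only the latency at the current load.

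### 2.4 Related Works

For MP-CSB, Nakamura et al. (2025) state an adversarial $\tilde O(\sqrt T)$ bound for arbitrary unit losses. Their proof replaces the regret by a linear expression in the average loss of each arm. That step is valid when the units of an arm have equal expected losses. Proposition 2.2 shows that, unless NP = RP, no efficient algorithm has such a bound in general.

Agarwal et al. (2010) study dark pools, where the actions form a simplex whose volume may vary. For divisible units they obtain $O(M\sqrt{T\log d})$ regret, using the fact that their feedback reveals a subgradient. Bachoc et al. (2025) study stochastic budget allocation. Oki and Sakaue (2024) prove hardness for adversarial M$^\natural$-concave rewards, which need not be separable.

Bandit convex optimization observes only the sum of the losses. Regret of order $\sqrt T$ was obtained in one dimension by Bubeck et al. (2015), and in polynomial time in all dimensions by Bubeck et al. (2017). Table 1 lists later bounds. We know of no earlier dimension-free bound for separable losses with total feedback on general polytopes.

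Several ingredients come from this literature:

- one-point gradient estimates (Flaxman et al., 2005);
- exploration in an inscribed ellipsoid (Abernethy et al., 2008);
- three-point curvature tests (Agarwal et al., 2013);
- the use of curvature to pay for exploration (Hazan and Levy, 2014; Bubeck et al., 2017);
- Gaussian curvature estimates (Lattimore and György, 2023).

Parametrizing a Gaussian by its mean and a covariance factor to obtain a convex program is known in variational inference (Challis and Barber, 2013). The weights in Lemma B.4 play a role similar to those of Lee and Sidford (2014). Lemma B.3 uses the Gaussian change of variables associated with Ramer (1974).

### 2.5 Discussion on the Optimality

The following statements come from standard reductions and are proved in Appendix A.

**Proposition 2.1.** *Let $T\ge d\ge2$, and let $M$ be a positive integer. Even with individual feedback, the worst-case regret of every algorithm is:*

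1. *$\Omega(\sqrt{M(M+d)T})$ on box-integer instances in the convex regime;*
2. *$\Omega(M\sqrt{dT})$ if either convexity or box-integrality is dropped.*

*For divisible units it is $\Omega(M\sqrt T)$, even with linear losses and full information.*

**Proposition 2.2.** *Fix $c>0$. Suppose that an algorithm runs in time $\mathrm{poly}(d,M,T)$ and has regret $\mathrm{poly}(d,M)\,T^{1-c}$ on all integer OT instances with arbitrary unit losses in $\{0,1\}$. Then NP = RP.*

## 3 SpreadFTRL with Total Feedback

This section presents the algorithm and the main theorem.

**Technical Assumptions.** Write
$$\mathcal X=\{x\in\operatorname{aff}\mathcal X:\ s_j(x)\ge0,\ j\in[N]\},$$
where the $s_j$ are affine and scaled so that $1\le\max_{\mathcal X}s_j\le M$. Set
$$\gamma=\log(10dNMT),\qquad \epsilon=\frac1{dNT}.$$
We assume that each load varies by at least $\epsilon$ over $\mathcal X$. Ignoring the losses of the other arms changes the regret by at most $d\epsilon T\le1$.

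Let $x^\circ$ be the average of $N$ points of $\mathcal X$, the $j$-th of which maximizes $s_j$. Put $\mathcal X'=(1-1/T)\mathcal X+x^\circ/T$. Then $s_j\ge\epsilon$ on $\mathcal X'$.

**Algorithm.** The algorithm has parameters $b\in[1/(2d),d]$ and $\alpha\ge1$, specified below. We write
$$w_i=x_i+b,\qquad \bar M=M+db,\qquad \eta=\frac1{\alpha\sqrt T}.$$
The symbols $C_1,C_2$ denote sufficiently large absolute constants.

*States.* Let $\mathcal V$ be the space of $D\times d$ matrices whose columns are parallel to $\operatorname{aff}\mathcal X$. A state is a pair $z=(x,V)$ with $V\in\mathcal V$. For an affine function $s$, define
$$p_s(z)=\big(s(x),\,V^\top\nabla s\big)\in\mathbb R^{1+d},\qquad u_s=\|V^\top\nabla s\|,\qquad \phi_s(z)=\frac{\|p_s(z)\|^{1+1/\gamma}}{(2M)^{1/\gamma}}.$$
The function $\phi_s$ is convex and continuously differentiable, and
$$\phi_s\le\|p_s\|\ \text{ if }\|p_s\|\le2M,\qquad \phi_s\ge\|p_s\|/e\ \text{ if }\|p_s\|\ge\epsilon. \tag{1}$$
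Let $u_i$ be the norm of row $i$ of $V$, which we call the *spread* of arm $i$. The feasible states form the convex set
$$\Omega=\{(x,V)\in\mathcal X'\times\mathcal V:\ V_{ii}>0\ \ \forall i\in[d],\quad \phi_{s_j}(x,V)\le2s_j(x)\ \ \forall j\in[N]\}.$$
By (1), every feasible state has $u_{s_j}\le6s_j(x)$. Thus $x+Vq/6\in\mathcal X$ whenever $\|q\|\le1$, and consequently
$$u_i\le6x_i. \tag{2}$$

*Cells.* If $u_i\ge1000\epsilon$, arm $i$ *occupies* the cell $I=(i,\sigma,c)$ determined by
$$\sigma\in\{\epsilon,2\epsilon,4\epsilon,\dots\},\qquad \sigma\le u_i/1000<2\sigma,\qquad c=\sigma\lfloor x_i/\sigma\rfloor.$$
Otherwise it occupies no cell. The penalty of cell $I$ is $\phi_I=\phi_s/\sigma$ with $s(x)=x_i-c$. Its threshold is $B_I=C_1\alpha(c+b)\sqrt{\gamma T}$.

Each round produces a slope estimate $\hat g_i$ and a curvature estimate $\hat\kappa_i$ for every arm. Let $\hat K_I(t)$ be the sum of $\hat\kappa_i$ over the rounds up to $t$ in which $I$ was occupied. Define
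$$S_I(t)=\max_{0\le t'<t}\hat K_I(t'),\qquad \beta_I(t)=\tfrac18S_I(t)\,\mathbb 1\{S_I(t)\ge B_I\}.$$

*Update.* In round $t$, the state $z(t)$ minimizes over $\Omega$ the convex function
$$\Phi_t(x,V)=\sum_{t'<t}\sum_i\hat g_i(t')\,x_i+\frac1\eta\sum_iw_i\log\frac{w_i^2}{V_{ii}}+\sum_I\beta_I(t)\,\phi_I(x,V). \tag{3}$$
A minimizer exists because $\Omega$ is bounded and $\Phi_t\to\infty$ as any $V_{ii}\to0$.

*Estimation.* Let $\mathcal U$ be the set of unit vectors $q_s=V^\top\nabla s/u_s$, where $s$ ranges over those of $s_1,\dots,s_N,x_1,\dots,x_d$ that have $u_s>0$. The *instrumental variable (IV) method* uses
$$\Lambda=C_2\sqrt\gamma,\qquad \alpha=4000\Lambda^2,\qquad b=\begin{cases}1/d&\text{for divisible units,}\\ \sqrt d&\text{for integer units.}\end{cases}$$

> **Algorithm 1: SpreadFTRL with the IV method.** For $t=1,\dots,T$:
>
> 1. Compute $z(t)=(x,V)$ from (3).
> 2. Draw $\xi\sim\mathcal N(0,I_d)$ and put $X=x+V\xi/(1000\Lambda)$.
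> 3. Test whether $\|\xi\|_\infty\le\Lambda$ and $|\langle q,\xi\rangle|\le\Lambda$ for all $q\in\mathcal U$.
> 4. If the test fails, play a rounding of $x$ and set all estimates to zero.
> 5. Otherwise play a rounding of $X$, observe $Y_1,\dots,Y_d$, and set
> $$\hat g_i=\frac{1000\Lambda\,Y_i\,\xi_i}{V_{ii}},\qquad \hat\kappa_i=Y_i\left(\frac{(V\xi)_i^2}{u_i^2}-1\right).$$

When the test succeeds, $s_j(X)\ge s_j(x)-u_{s_j}/1000\ge0$ for all $j$. Every action played is therefore feasible.

**Computational complexity.** Each round solves a convex program with $D(d+1)$ variables and at most $dt$ penalties. A rounding is computed by an algorithmic Carathéodory decomposition in the intersection of $\mathcal X$ with a unit box. Both steps take time polynomial in $T$ and the encoding length of $\mathcal X$ (Grötschel et al., 1988). The dependence on $M$ is thus polynomial in $\log M$. As is customary for FTRL, we analyze exact minimizers in real arithmetic.

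**Regret Analysis.**

**Theorem 3.1.** *In the convex regime with total feedback, Algorithm 1 has the following guarantees.*

*(a) For divisible units on any polytope,*
$$R_T=O\big(M\sqrt T\,\log^{5/2}(10dNMT)\big).$$

*(b) For any box-integer instance,*
$$R_T=O\big((M+d^{3/2})\sqrt T\,\log^{5/2}(10dNMT)\big).$$

The constants are absolute, and there is no lower-order term polynomial in $d$ in part (a). By Proposition 2.1, part (a) is optimal up to logarithms. So is part (b) when $M\ge d^{3/2}$, the case of many units that motivates MP-CSB. In that range it improves on the $M\sqrt{dT}$ semi-bandit rate by a factor $\sqrt d$, while using less feedback.

## 4 SpreadFTRL with Individual Feedback

Individual feedback lets the player evaluate each loss below the chosen load without moving there. This gives the optimal rate for small $M$ as well.

**Technical Assumptions.** The instance is box-integer, and $\mathcal X$ is given by a separation oracle. It may have exponentially many facets. Constant coordinates are deleted.

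**Algorithm.** We keep (3), with the following changes. The space $\mathcal V$ consists of the diagonal matrices. We take $N=d$ and $s_i(x)=x_i$, so (2) follows directly from (1). The parameters are
$$b=\frac M{M+d},\qquad \alpha=\frac{1000}{\sqrt b}.$$

The *finite difference (FD) method* plays a rounding $a$ of $x$. For each arm with $a_i\ge1$, it reads the loss of one uniformly random unit $J\in[a_i]$. Let $\pi_j(y)=\min\{1,(y-j+1)_+\}$. For $0\le y\le x_i$, define
$$\hat F_i(y)=a_i\,L_{i,J}(t)\,\frac{\pi_J(y)}{\pi_J(x_i)},$$
with $\hat F_i=0$ if $a_i=0$. With $h_i=u_i/1000$, the estimates are
$$\hat g_i=\frac{\hat F_i(x_i)-\hat F_i(x_i-2h_i)}{2h_i},\qquad \hat\kappa_i=\frac{\hat F_i(x_i)+\hat F_i(x_i-2h_i)}2-\hat F_i(x_i-h_i).$$
The method reads at most $d$ unit losses per round and runs in oracle time $\mathrm{poly}(d,\log M,T)$.

**Regret Analysis.**

**Theorem 4.1.** *In the convex regime with individual feedback, SpreadFTRL with the FD method satisfies, on every box-integer instance,*
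$$R_T=O\big(\sqrt{M(M+d)T}\,\log^{3/2}(10dMT)\big).$$

Together with Proposition 2.1, this determines the minimax regret of the class up to logarithms for $T\ge d\ge2$. For $M\le d$ it is the semi-bandit rate $\sqrt{MdT}$. For $M\ge d$ it is the full-information rate $M\sqrt T$.

## 5 Conclusion

With separable convex losses, one function value per arm suffices for dimension-free regret in polynomial time on every polytope. For integer transport and flow problems, convexity permits efficient learning at the minimax rate, while arbitrary unit losses are intractable.

Three questions remain open. We do not know whether the term $d^{3/2}$ in Theorem 3.1(b) can be replaced by $\sqrt{Md}$. Our integer results do not cover knapsack constraints, which are generally not box-integer. We also prove no logarithmic regret bound for stochastic losses.

## References

- J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT, 2008.
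- A. Agarwal, P. Bartlett, M. Dama. Optimal allocation strategies for the dark pool problem. AISTATS, 2010.
- A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 2013.
- J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- F. Bachoc, N. Cesa-Bianchi, T. Cesari, R. Colomboni. Online budget allocation with censored semi-bandit feedback. arXiv:2508.05844, 2025.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
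- E. Challis, D. Barber. Gaussian Kullback–Leibler approximate inference. *JMLR*, 2013.
- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- E. Hazan, K. Levy. Bandit convex optimization: Towards tight bounds. NeurIPS, 2014.
- T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- Y. T. Lee, A. Sidford. Path finding methods for linear programming. FOCS, 2014.
- S. Nakamura, Y. Kuroki, W. Chen. Multi-play combinatorial semi-bandit problem. arXiv:2509.09933, 2025.
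- T. Oki, S. Sakaue. No-regret M$^\natural$-concave function maximization. arXiv:2405.12439, 2024.
- R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 1974.
- A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

## Appendix A. Proofs of the Propositions in Section 2

We use Theorem 5.1 of Auer et al. (2002). For $T\ge k\ge2$, it gives a distribution over loss sequences on which every $k$-armed bandit algorithm has expected regret at least $\sqrt{kT}/20$.

### A.1 Proof of Proposition 2.1

Let $x_1+x_2=M$. Give every unit of arm 1 the loss $z(t)$ and every unit of arm 2 the loss $1-z(t)$, where the $z(t)$ are fair coin flips. Every player has expected loss $MT/2$, and the better arm has expected loss $MT/2-\Omega(M\sqrt T)$. Some fixed sequence therefore forces regret $\Omega(M\sqrt T)$, for either kind of unit.

If $d\ge2M$, take a product of $M$ independent hard bandit instances with $\lfloor d/M\rfloor$ arms each. This instance is box-integer and has linear losses. Feedback from the other factors is independent of any given factor, so the regrets add up to $\Omega(\sqrt{MdT})$. This proves part 1.

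For part 2, the action set $\{Me_1,\dots,Me_d\}$ with equal unit losses on each arm is a bandit problem scaled by $M$. This treats the case without box-integrality.

For the case without convexity, take $\mathcal A=\{a\in\mathbb Z^d_{\ge0}:\sum_ia_i=M\}$. If $M=1$, this is a bandit problem. Otherwise put $k=\lceil M/2\rceil$. Give the first $k$ units of arm $i$ loss 1, and its other units the bandit loss $z_i(t)\in[0,1]$. If $i$ is the most loaded arm of an action, every other load is at most $k$. The action then reveals at most $z_i(t)$ and loses at least as much as $Me_i$. Its regret is therefore at least $\lfloor M/2\rfloor$ times that of a $d$-armed bandit algorithm. ∎

### A.2 Proof of Proposition 2.2

We reduce from exact cover by 3-sets (Garey and Johnson, 1979), with $3k$ elements and $p\ge k$ triples. Each element supplies one unit, and an extra supplier has $3(p-k)$ units. Each triple demands three units.

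Sending an element to a triple costs 0 if the triple contains it, and 1 otherwise. On every edge from the extra supplier, the first unit costs 1 and later units cost 0.

The extra supplier must use at least $p-k$ edges, so every plan costs at least $p-k$. Equality holds exactly when it fills $p-k$ triples and the remaining triples receive their own elements. Those remaining triples then form an exact cover.

Repeat these losses for a polynomial number $T$ of rounds, chosen so that the regret is at most $T/2$. Costs are integers, so the action in a uniformly random round is optimal with probability at least $1/2$. Checking this action gives an RP algorithm. ∎

## Appendix B. Proofs of Theorems 3.1 and 4.1

### B.1 Preparatory Lemmas

Let $\rho(\tau)=\tau^2/(1+\tau)$ for $\tau\ge0$. This function is increasing. It is at least $\tau^2/2$ for $\tau\le1$ and at least $\tau/2$ for $\tau\ge1$. Hence
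$$\lambda\tau-\rho(\tau)\le\lambda^2/2\qquad(0\le\lambda\le1/2). \tag{4}$$
We write $D_\psi$ for the Bregman divergence of $\psi$.

**Lemma B.1.** *Let $\psi(p)=\|p\|^{1+\delta}$ with $0<\delta<1$. If $0<u\le\|p\|$, then*
$$D_\psi(p+\Delta,p)\ge\frac\delta2\,(1+\delta)\|p\|^{\delta-1}u^2\,\rho\!\left(\frac{\|\Delta\|}u\right).$$

*Proof.* Away from zero, $\nabla^2\psi(p)\succeq\delta(1+\delta)\|p\|^{\delta-1}I$. Put $r=\|p\|$. Integrating along the segment gives
$$D_\psi(p+\Delta,p)\ge\tfrac12\delta(1+\delta)\|\Delta\|^2(r+\|\Delta\|)^{\delta-1}.$$
Segments through zero follow by continuity. Finally,
$$(r+\|\Delta\|)^{\delta-1}\ge \frac{r^{\delta-1}}{1+\|\Delta\|/r}\ge \frac{r^{\delta-1}}{1+\|\Delta\|/u}.\qquad∎$$

**Lemma B.2.** *Let $f:\mathbb R\to\mathbb R$ be convex and 1-Lipschitz. Let $Z\sim\mathcal N(0,1)$, with density $\varphi$, and let $h>0$ and $\Lambda\ge1$. Put*
$$g=\mathbb Ef'(x+hZ),\qquad \kappa=\mathbb E[f(x+hZ)(Z^2-1)].$$
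*Then $0\le\kappa\le h$, and for every $y$,*
$$\mathbb Ef(x+hZ)-f(y)\le g(x-y)+\kappa\left(2-\frac{|x-y|}{\Lambda h}\right)+2\varphi(\Lambda-1)|x-y|.$$

*Proof.* The function $r\mapsto f(x+hr)$ is an affine function plus a mixture of hinges. The hinges are $(r-k)_+$ and $(-r-k)_+$ with $k\ge0$, and their total mass is at most $2h$. The affine part contributes neither to $\kappa$ nor to $f(y)-\mathbb Ef(x+hZ)-g(y-x)$.

Let $Q=\Pr(Z>k)\le1/2$. The hinge $(r-k)_+$ has Gaussian mean $\varphi(k)-kQ$ and mean slope $Q$, and it contributes $\varphi(k)$ to $\kappa$. Since $\varphi\le1/2$, we get $0\le\kappa\le h$. Using $kQ\le\varphi(k)$,
$$(r-k)_+-(\varphi(k)-kQ)-Qr\ \ge\ Q|r-k|-\varphi(k)\ \ge\ Q|r|-2\varphi(k).$$
The Mills ratio bound $Q\ge\varphi(k)/(1+k)$ gives $Q\ge\varphi(k)/\Lambda$ for $k\le\Lambda-1$. Hence $Q\ge\varphi(k)/\Lambda-\varphi(\Lambda-1)$ for all $k\ge0$.

The reflected hinges satisfy the same bounds. Set $r=(y-x)/h$ and integrate over the hinges. ∎

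**Lemma B.3.** *Let $\Lambda\ge1$, and let $H:\mathbb R^d\to\mathbb R^d$ be Lipschitz with Frobenius norm $\|\nabla H\|_F\le1/\Lambda$ almost everywhere. For $\xi\sim\mathcal N(0,I_d)$,*
$$\Pr\Big(\|H(\xi)\|\le2\ \text{ and }\ \big|\langle\xi,H(\xi)\rangle-\operatorname{tr}\nabla H(\xi)\big|>3\Lambda\Big)\le2e^{-\Lambda^2/2}.$$

*Proof.* Let $\lambda=\pm\Lambda/2$. Since $\lambda H$ is $\frac12$-Lipschitz, the map $\xi\mapsto\xi-\lambda H(\xi)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[\det(I-\lambda\nabla H)\,e^{\lambda\langle\xi,H\rangle-\lambda^2\|H\|^2/2}\Big]=1.$$
If $\|A\|_F\le1/2$, then $|\operatorname{tr}A^m|\le2^{-m}$ for $m\ge2$. The power series of the logarithm then gives $\log\det(I-A)\ge-\operatorname{tr}A-1/4$. By Markov's inequality, with probability at least $1-e^{-\Lambda^2/2}$,
$$\lambda\big(\langle\xi,H\rangle-\operatorname{tr}\nabla H\big)\le\frac{\Lambda^2}2+\frac{\lambda^2\|H\|^2}2+\frac14.$$
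When $\|H\|\le2$, the right side is at most $3\Lambda|\lambda|$. Apply this with both signs of $\lambda$. ∎

### B.2 Common Analysis

We may assume that
$$\sqrt T\ge8\alpha\gamma. \tag{5}$$
Otherwise the trivial bound $2MT\le16M\alpha\gamma\sqrt T$ already implies the theorems. We call a quantity *polynomial* if it is at most $e^{C\gamma}$ for an absolute constant $C$ that does not depend on $C_1,C_2$. By (5), $\alpha$ is polynomial.

#### B.2.1 Conditions on the Estimates

We analyze any method with the following properties. In every round, with state $(x,V)$, there are numbers $\kappa_i\in[0,u_i/1000]$, determined by the past, such that:

**(E1)** For every $y\in\mathcal X$,
$$\mathbb E_tF_t(a(t))-f_t(y)\le\sum_i\left\{\mathbb E_t[\hat g_i](x_i-y_i)+\kappa_i\left(4-\frac{1000|x_i-y_i|}{u_i}\right)\right\}+\frac MT.$$

**(E2)** $|\mathbb E_t\hat\kappa_i-\kappa_i|\le w_i/T$ for all $i$.

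**(E3)** We can write $\hat g_i=g_i^0+w_i\theta_i/V_{ii}$ with $|g_i^0|\le1$. Each variable $\hat\kappa_i/w_i$, and each variable $\langle q,\theta\rangle$ with $q\in\mathcal U$, has absolute value at most $\alpha^2$ and conditional second moment at most $\alpha^2$.

#### B.2.2 Basic Bounds

*A comparison matrix.* There is $V^\circ\in\mathcal V$ with $V^\circ_{ii}\ge\epsilon^2/(dM)$ for which all spreads $u_i$ and $u_{s_j}$ are at most $\epsilon$. For the FD method take $\epsilon I$. For the IV method, let column $i$ be $\epsilon/(dM)$ times the difference between a maximizer and a minimizer of $x_i$ on $\mathcal X$.

For every $x\in\mathcal X'$, (1) gives $\phi_{s_j}(x,V^\circ)\le\sqrt2\,s_j(x)$. Thus $(x,V^\circ)\in\Omega$, and Slater's condition holds. For a cell $I=(i,\sigma,c)$ we also have
$$\phi_I(x,V^\circ)\le|x_i-c|/\sigma+1. \tag{6}$$

*Cells.* Only cells that can be occupied matter. There are polynomially many of them, and they use at most $2\gamma$ values of $\sigma$. By (2), an occupied cell satisfies
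$$c\ge165\sigma,\qquad c+b\le w_i\le2(c+b). \tag{7}$$
By (E3) and (5), its curvature estimate satisfies $|\hat\kappa_i|\le2\alpha^2(c+b)\le B_I/(6\gamma)$. Let $\beta_I^0$ be the first positive value of $\beta_I$, or zero if there is none. Then
$$\beta_I^0\le \frac{B_I}4,\qquad \beta_I(t+1)-\beta_I(t)\le\frac{\beta_I(t)}{6\gamma}\quad\text{if }\beta_I(t)>0. \tag{8}$$
Also, $\sum_I\beta_I(t)\le\sum_{t'<t}\sum_i|\hat\kappa_i(t')|$ is polynomial.

*Diagonal entries.* Apply first-order optimality of $z(t)=(x,V)$ in the direction $(0,V^\circ-V)$. Since the penalties are convex and nonnegative,
$$\sum_iw_i\frac{V^\circ_{ii}}{V_{ii}}\le\bar M+\eta\sum_I\beta_I(t)\,\phi_I(x,V^\circ).$$
Together with (6), this shows that
$$1/V_{ii}\ \text{ is polynomial in every round.} \tag{9}$$

#### B.2.3 The Optimality Conditions

Fix a round, and write $z=(x,V)=z(t)$. Let $\mu_j\ge0$ be Lagrange multipliers for the constraints $\phi_{s_j}\le2s_j$. Then $z$ minimizes
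$$\mathcal L=\Phi_t+\sum_j\mu_j(\phi_{s_j}-2s_j)$$
over the points of $\mathcal X'\times\mathcal V$ with all $V_{ii}>0$. Moreover, $\mathcal L(z)=\Phi_t(z)$, and $\mathcal L\le\Phi_t$ on $\Omega$.

Index the penalties and constraints together by $k$. Term $k$ of $\mathcal L$ has the form $m_k\phi_s$ for an affine function $s$, where $m_k=\beta_I(t)/\sigma$ or $m_k=\mu_j$. Denote the gradient of this $s$ by $c_k$, and write $p_k$, $\phi_k$, $U_k$ and $q_k$ for $p_s$, $\phi_s$, $u_s$ and $q_s$. The last two are evaluated at $z$.

Terms with $U_k=0$ have zero gradient in $V$ at $z$, and we omit them from the sums below. For the others, $q_k\in\mathcal U$, and we define
$$\omega_k=\eta\,m_k\Big(1+\frac1\gamma\Big)\frac{\phi_k(z)\,U_k^2}{\|p_k(z)\|^2}.$$
These weights are determined before round $t$. The next lemma is the reason the dimension disappears.

**Lemma B.4.** *Let $z'=(x',V')\in\Omega$, and put $v=x'-x$ and $\Delta_k=p_k(z')-p_k(z)$. Then for all $\theta\in\mathbb R^d$,*
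$$\sum_k\omega_k=\sum_iw_i\le\bar M, \tag{10}$$
$$\sum_i\frac{w_i\theta_i}{V_{ii}}\,v_i=\sum_k\omega_k\,\langle q_k,\theta\rangle\,\frac{\langle c_k,v\rangle}{U_k}. \tag{11}$$
*With $\chi(w)=w\log w$, we also have*
$$\Phi_t(z')-\Phi_t(z)\ge\frac1\eta\sum_iD_\chi(w_i+v_i,w_i)+\frac1{2\eta\gamma}\sum_k\omega_k\,\rho\!\left(\frac{\|\Delta_k\|}{U_k}\right). \tag{12}$$

*Proof.* Stationarity of $\mathcal L$ in $V$ says that, for every $\dot V\in\mathcal V$,
$$\sum_iw_i\frac{\dot V_{ii}}{V_{ii}}=\sum_k\frac{\omega_k}{U_k}\langle q_k,\dot V^\top c_k\rangle.$$
Taking $\dot V=V$ gives (10). For the IV method, $\dot V=v\theta^\top$ lies in $\mathcal V$ and gives (11). For the FD method, every term has $c_k=q_k=e_i$ for some $i$, so $\dot V=\operatorname{diag}(v_i\theta_i)$ gives (11).

First-order optimality yields
$$\Phi_t(z')-\Phi_t(z)\ge\mathcal L(z')-\mathcal L(z)\ge D_{\mathcal L}(z',z).$$
Split $w_i\log(w_i^2/V_{ii})$ into $\chi(w_i)$ and the jointly convex function $w_i\log(w_i/V_{ii})$, and drop the divergence of the latter. Applying Lemma B.1 to each term $m_k\phi_k$, with $\delta=1/\gamma$ and $u=U_k$, proves (12). ∎

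#### B.2.4 General Regret Upper Bound

Below, $\langle\hat g,x\rangle$ means $\sum_i\hat g_ix_i$.

**Lemma B.5.** *Let $G_t=\eta\bar M+2\eta\gamma\sum_k\omega_k\langle q_k,\theta\rangle^2$. Under (E3),*
$$\Phi_{t+1}(z(t+1))-\Phi_t(z(t))\ge\langle\hat g(t),x(t)\rangle-G_t+61\sum_{I:\,\beta_I(t)>0}\big(\beta_I(t+1)-\beta_I(t)\big).$$

*Proof.* Put $z'=z(t+1)$. The left side equals
$$\big(\Phi_t(z')-\Phi_t(z)\big)+\langle\hat g,x\rangle+\langle\hat g,v\rangle+\sum_I\big(\beta_I(t+1)-\beta_I(t)\big)\phi_I(z').$$
We bound the first term by (12) and split the sum over $k$ there into two equal halves.

*The slope estimate.* Since $\eta|g_i^0|\le1$, minimizing over $v_i$ gives
$$g_i^0v_i+\frac1\eta D_\chi(w_i+v_i,w_i)\ge-\frac{w_i}\eta\big(e^{-\eta g_i^0}-1+\eta g_i^0\big)\ge-\eta w_i.$$
By (11), the rest of $\langle\hat g,v\rangle$ is at least $-\sum_k\omega_k|\langle q_k,\theta\rangle|\,\|\Delta_k\|/U_k$. By (E3) and (5), $4\eta\gamma|\langle q_k,\theta\rangle|\le1/2$. After we add the first half of the sum in (12), inequality (4) bounds the result below by $-2\eta\gamma\sum_k\omega_k\langle q_k,\theta\rangle^2$. These two bounds account for $-G_t$.

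*The penalties.* All increments of $\beta_I$ and all penalties are nonnegative. It remains to treat a cell with $\beta_I(t)>0$, a positive increment, and $\phi_I(z')<61$. Such a cell $I=(i,\sigma,c)$ is occupied in round $t$. Let $k$ be its term.

We have $U_k=u_i\ge1000\sigma$ and $|x_i-c|<\sigma$, so (1) gives
$$\frac{\omega_k}\eta\ge\frac{\beta_I(t)\,u_i}{3\sigma}\ge300\,\beta_I(t).$$
By (1) again, $\|p_k(z')\|\le61e\sigma\le u_i/2$. Hence $\|\Delta_k\|\ge U_k/2$. The second half of term $k$ in (12) is therefore at least
$$\frac{300\,\beta_I(t)}{4\gamma}\,\rho(1/2)\ge\frac{12\,\beta_I(t)}\gamma\ge61\big(\beta_I(t+1)-\beta_I(t)\big),$$
where the last step uses (8). ∎

**Proposition B.6.** *Under (E1)–(E3), $R_T=O(\bar M\alpha\gamma^{3/2}\sqrt T)$.*

*Proof.* Fix $a\in\mathcal A$, and let $y=(1-1/T)a+x^\circ/T\in\mathcal X'$. Replacing $a$ by $y$ changes the cumulative loss by at most $2M$.

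For a cell $I=(i,\sigma,c)$, put $\tau_I=|y_i-c|/\sigma$. Define $K_I(t)$ as $\hat K_I(t)$, with $\kappa_i$ in place of $\hat\kappa_i$. Abbreviate $K_I=K_I(T)$, $S_I=S_I(T+1)$ and $\beta_I=\beta_I(T+1)$.

*Telescoping.* Sum Lemma B.5 over $t$, and use $\Phi_{T+1}(z(T+1))\le\Phi_{T+1}(y,V^\circ)$. The sum $\sum_iw_i\log(w_i^2/V_{ii})$ is at most $O(\bar M\gamma)$ at $(y,V^\circ)$. It is at least $-O(\bar M\gamma)$ on $\Omega$, because $V_{ii}\le6w_i$ and $w_i\ge b$. With (6), we obtain
$$\sum_t\langle\hat g(t),x(t)-y\rangle\le O\Big(\frac{\bar M\gamma}\eta\Big)+\sum_tG_t+\sum_I\big(\beta_I(\tau_I+1)-61(\beta_I-\beta_I^0)\big).$$
By (10) and (E3), $\mathbb E_tG_t\le3\eta\gamma\alpha^2\bar M$.

Now consider the curvature terms in (E1). An arm that occupies no cell contributes at most $4\epsilon$. An arm that occupies $I$ has $1000|x_i-y_i|/u_i\ge(\tau_I-1)/2$, so it contributes at most $\kappa_i(5-\tau_I/2)$. The expected regret against $a$ is therefore at most
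$$O(\bar M\alpha\gamma\sqrt T)+\mathbb E\sum_I\Gamma_I, \tag{13}$$
where
$$\Gamma_I=K_I\Big(5-\frac{\tau_I}2\Big)+\beta_I(\tau_I+1)-61(\beta_I-\beta_I^0).$$

*Concentration.* Freedman's (1975) inequality applies to a martingale with increments bounded by $B$ and total conditional variance at most $\Sigma$. It says that the absolute value of the martingale ever exceeds $r$ with probability at most $2\exp(-r^2/(2\Sigma+2Br/3))$.

By (7) and (E3), the centered version of $\hat K_I$ satisfies these conditions with $B=4\alpha^2(c+b)$ and $\Sigma=4\alpha^2(c+b)^2T$. By (E2), the accumulated bias is at most $2(c+b)\le B_I/4$. Take $r=B_I/4$, use (5), and apply a union bound over the cells. Except with probability $e^{O(\gamma)-\Omega(C_1\gamma)}$,
$$|\hat K_I(t)-K_I(t)|\le B_I/2\quad\text{for all }I\text{ and }t.$$
The sum $\sum_I|\Gamma_I|$ is always polynomial, so for large $C_1$ the exceptional event contributes at most 1 to (13). Outside that event, $|S_I-K_I|\le B_I/2$, because $K_I(t)$ is nondecreasing.

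*Summing over cells.* If $\beta_I=0$, then $K_I\le3B_I/2$ and $\Gamma_I=K_I(5-\tau_I/2)$. If $\beta_I>0$, then $S_I=8\beta_I\ge B_I$, so $4\beta_I\le K_I\le12\beta_I$ and
$$\Gamma_I\le\beta_I(61-\tau_I)-61(\beta_I-\beta_I^0).$$
In both cases, $\Gamma_I\le0$ when $\tau_I\ge61$. Otherwise $\Gamma_I\le16B_I$, using (8).

For each arm and each $\sigma$, at most 123 cells have $\tau_I<61$. By (7), these cells have $c\le2y_i$. Hence
$$\sum_I\Gamma_I\le O(\gamma)\sum_i\alpha(y_i+b)\sqrt{\gamma T}=O(\bar M\alpha\gamma^{3/2}\sqrt T).$$
Substituting into (13) completes the proof. ∎

### B.3 Proof for the IV Method (Theorem 3.1)

Fix a round and drop the index $t$. Let $E_1$ be the event that the test in Algorithm 1 succeeds. For the analysis only, set $Y_i=F_i(X_i)$ outside $E_1$. Then $Y_i=F_i(X_i)+\nu_i$, where $\nu_i$ has mean zero given the past, $F$ and $\xi$. For divisible units $\nu_i=0$, and for integer units $|\nu_i|\le1$.

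Let $\tilde g_i$ and $\tilde\kappa_i$ denote the formulas in step 5, evaluated whether or not the test succeeds.

*Condition (E3).* The derivative $F_i'(X_i)$ exists almost surely, because $u_i>0$. Write
$$\tilde g_i=F_i'(X_i)+\frac{w_i\theta_i}{V_{ii}},\qquad \theta_i=\frac{1000\Lambda Y_i\xi_i-V_{ii}F_i'(X_i)}{w_i}.$$
Condition on $F$, which is independent of $\xi$ given the past. For $q\in\mathcal U$, define $H^q:\mathbb R^d\to\mathbb R^d$ by $H^q_i(\xi)=q_iF_i(X_i)/w_i$, where $q_i$ is the $i$-th coordinate of $q$. Then
$$\frac{\langle q,\theta\rangle}{1000\Lambda}=\big(\langle\xi,H^q\rangle-\operatorname{tr}\nabla H^q\big)+\sum_i\frac{q_i\xi_i\nu_i}{w_i}. \tag{14}$$
By (2),
$$\|\nabla H^q\|_F^2\le\sum_i\frac{q_i^2u_i^2}{(1000\Lambda w_i)^2}\le\frac1{\Lambda^2}.$$
On $E_1$ we have $|F_i(X_i)|\le|X_i|\le2x_i$, so $\|H^q\|\le2$.

Let $E\subseteq E_1$ be the event that the parenthesis in (14) has absolute value at most $3\Lambda$ for every $q\in\mathcal U$. Lemma B.3 and the Gaussian tail bound give
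$$\Pr\nolimits_t(E^c)\le6(N+d)\,e^{-\Lambda^2/2}. \tag{15}$$

The last sum in (14) vanishes for divisible units. For integer units, its absolute value on $E_1$ is at most $\Lambda\|q\|_1/b\le\Lambda$. Thus, on $E$,
$$|\langle q,\theta\rangle|\le4000\Lambda^2=\alpha,\qquad |\tilde\kappa_i|\le2\Lambda^2w_i.$$

Consider the modified process that uses the estimates $\tilde g\,\mathbb 1_E$ and $\tilde\kappa\,\mathbb 1_E$. It satisfies (E3), with $g^0=\theta=0$ outside $E$. The player cannot observe $E$, but Proposition B.6 does not require this. The modified process coincides with Algorithm 1 until $E$ first fails. By (15), for large $C_2$ their expected regrets against any fixed action differ by at most 1. It therefore suffices to check (E1) and (E2) for the modified process.

*Conditions (E1) and (E2).* We have $X_i=x_i+h_iZ_i$, where $h_i=u_i/(1000\Lambda)$ and $Z_i=(V\xi)_i/u_i$ is standard normal. Gaussian integration by parts in $\xi_i$ gives
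$$\mathbb E_t\tilde g_i=\mathbb E_tf_i'(X_i).$$
Set $\kappa_i=\mathbb E_t\tilde\kappa_i=\mathbb E_t[f_i(X_i)(Z_i^2-1)]$. Lemma B.2 shows that $0\le\kappa_i\le u_i/1000$, and that for all $y\in\mathcal X$,
$$\mathbb E_tf(X)-f(y)\le\sum_i\left\{\mathbb E_t[\tilde g_i](x_i-y_i)+\kappa_i\left(2-\frac{1000|x_i-y_i|}{u_i}\right)\right\}+4M\varphi(\Lambda-1).$$

By (9), the conditional second moments of $\tilde g_i$, $\tilde\kappa_i$ and $F(X)$ are polynomial. By Cauchy–Schwarz and (15), restricting the estimates to $E$ changes their means by at most a polynomial times $e^{-\Lambda^2/4}$. The same bound holds for $|\mathbb E_tF(a(t))-\mathbb E_tf(X)|$, since the player uses a rounding of $X$ on $E_1$. For large $C_2$, these errors and the term $4M\varphi(\Lambda-1)$ fit within the slack in (E1) and (E2).

Proposition B.6 now applies with $\alpha=O(\gamma)$. We have $\bar M=M+1$ for divisible units and $\bar M=M+d^{3/2}$ for integer units. This proves both parts. ∎

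### B.4 Proof for the FD Method (Theorem 4.1)

Fix a round and an arm, and drop their indices. By (2), $x-2h\ge0$.

*Condition (E2).* A rounding satisfies $\Pr(a\ge j)=\pi_j(x)$, and $F(y)=\sum_j\pi_j(y)L_j$ for $0\le y\le x$. Hence $\mathbb E_t\hat F(y)=f(y)$ on this interval. The estimates are therefore unbiased for
$$g=\frac{f(x)-f(x-2h)}{2h},\qquad \kappa=\frac{f(x)+f(x-2h)}2-f(x-h)\in[0,h].$$

*Condition (E1).* The convex function
$$\psi(r)=f(x-h+rh)-f(x-h)-ghr$$
has $\psi(0)=0$ and $\psi(\pm1)=\kappa$. Thus $\psi(r)\ge\kappa|r|$ for $|r|\ge1$, and $\psi(r)\ge-\kappa|r|$ for $|r|\le1$. In both cases $\psi(r)\ge\kappa(|r|-2)$.

Take $r=(y-x+h)/h$ and use $f(x)=f(x-h)+gh+\kappa$. This gives
$$f(x)-f(y)\le g(x-y)+\kappa(3-|r|)\le g(x-y)+\kappa\Big(4-\frac{|x-y|}h\Big).$$
The rounding has expected loss $f(x)$, so summing over the arms proves (E1).

*Condition (E3).* Take $g^0=0$ and $\theta=u\hat g/w$. Since $|\hat F|\le a$, both $|\theta|$ and $|\hat\kappa|/w$ are at most $1000a/w$. Because $b\le1$,
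$$a\le x+1\le \frac wb,\qquad \mathbb E_ta^2\le x(x+1)\le \frac{w^2}b.$$
The set $\mathcal U$ consists of the coordinate vectors, so (E3) holds with $\alpha=1000/\sqrt b$.

Finally, $\bar M\le2M$ and $M/\sqrt b=\sqrt{M(M+d)}$. Proposition B.6 gives the stated bound. ∎
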